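# Matching Scaled CVaR Approximations with Bounded Scaling Factors: A Cubic Law for Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-wise scaling, introduced by Jiang and Chen, can make the Conditional Value-at-Risk (CVaR) approximation of a chance-constrained program exact, but in general only with unbounded scaling factors. We ask what it costs to obtain the benefit of factors in a bounded range $[1,K]$, that is, to find a chance-feasible decision as cheap as the best such scaling. For convex programs with $N$ equiprobable scenarios, of which $k$ may be violated, the worst-case number of convex subproblems is $(1+(K-1)^3)^{\Theta(k)}$, up to factors polynomial in $N$. The upper bound does not depend on the dimension. A second algorithm attains this bound in running time, up to a logarithmic factor in the exponent. On linear instances it runs in expected polynomial time for $K=1+O(k^{-1/3})$, whereas CVaR, ALSO-X and ALSO-X# can already fail for $K=1+O(1/k)$. For every fixed $K>1$, the task is NP-hard.

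## 1 Introduction

A chance-constrained program (CCP) minimizes a cost over the decisions that satisfy an uncertain constraint with probability at least $1-\varepsilon$, where $\varepsilon\in(0,1)$. With $N$ equally likely scenarios $\xi^1,\dots,\xi^N$ and $g_i(x):=g(x,\xi^i)$, it reads
$$
v^*=\min_{x\in\mathcal X}\Big\{c^\top x:\ \big|\{i\in[N]:g_i(x)>0\}\big|\le k\Big\},\qquad k:=\lfloor N\varepsilon\rfloor. \tag{1}
$$

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^n$ is compact and convex, each $g_i:\mathbb R^n\to\mathbb R$ is convex, $k\ge1$, and $N\varepsilon\le k+\frac12$.

Problem (1) depends on $\varepsilon$ only through $k$, so the last condition excludes no CCP. Joint chance constraints are covered by taking $g_i$ to be a maximum. An instance is *linear* if its data are rational, $\mathcal X$ is a polytope, and each $g_i$ is a maximum of affine functions.

### 1.1 Motivation

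Multiplying $g_i$ by $\alpha_i>0$ leaves (1) unchanged but alters its CVaR approximation. Jiang and Chen [10] exploit this through the convex inner approximations
$$
X(\alpha):=\Big\{x\in\mathcal X:\ \exists\,\beta\le0,\ \ \varepsilon\beta+\frac1N\sum_{i\in[N]}\big(\alpha_ig_i(x)-\beta\big)_+\le0\Big\}. \tag{2}
$$
They show that, under mild conditions, optimizing over all $\alpha$ recovers $v^*$, and they deduce that this optimization is NP-hard. Both arguments let the factors grow without bound. Their computations avoid very large factors for numerical reasons, and their Appendix D imposes an explicit cap. This suggests studying
$$
v_K:=\min\big\{c^\top x:\ x\in X(\alpha),\ \alpha\in[1,K]^N\big\}.
$$
Here $v_1$ is the CVaR value, and $v^*\le v_K\le v_1$. A decision maker needs a good decision rather than the scaling itself, which leads to the following task.

**Matching problem.** Given $K>1$ and a target $\tau\ge v_K$, find a feasible point of (1) with $c^\top x\le\tau$.

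Bisection on $\tau$ then yields a feasible point whose cost is at most $v_K$ plus any prescribed tolerance. Replacing $g_i$ by $\alpha_i^0g_i$ turns the task into that of competing with a whole neighborhood of a given scaling $\alpha^0$.

How does the difficulty grow as $K$ moves away from $1$? We show that the exponent is *cubic* in $K-1$. Informally, one convex program finds a point with only about $(K-1)k$ violations too many. In the hard case, its violations have relative size about $K-1$. Removing one of them takes about $(K-1)^2$ nats of information about the unknown solution, and this information has to be guessed.

### 1.2 Literature Review

Problem (1) is NP-hard [18], and CVaR is its standard convex approximation [21]. Scaling the rows of a joint constraint appears in [5]. For Wasserstein chance constraints, [6] studies a family of approximations with one parameter per sample, whose best member is exact and NP-hard to find. These works and [10] do not quantify complexity in terms of the range of the parameters.

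ALSO-X and ALSO-X# [11, 12] are designed to be at least as good as CVaR, which corresponds to $K=1$. Example 1 below shows that they can fail for $K=1+O(1/k)$. Sequential convex and penalty methods [9, 10, 16, 23] offer descent, stationarity or local optimality, but no comparison with $v_K$. Scenario discarding is studied in [3]. Exact methods enumerate $\binom Nk$ discarded sets or branch on support constraints, at a cost that depends on the dimension [4, 19]. To our knowledge, the matching problem has not been posed before.

Several of our tools are borrowed. Hiding a point behind a convex body, and searching for it with random linear objectives, come from the oracle complexity of radii and diameters [2, 14]. The entropy bound in Theorem 2 is Csiszár's [8]. Proposition 1 is a simple form of randomized branching (see [15]). Algorithm 1 is a version-space method in the spirit of [17], and Lemma 4 can be read as a Bayesian persuasion scheme [13]. Heavy-tailed combinations, as in Lemma 5, are a device from Nikishin–Maurey factorization theory [20]. The main contribution is the cubic law, established in Theorems 2–4.

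**Organization.** Section 2 reformulates the bounded-range approximation and proves the lower bounds. Section 3 gives the algorithms, and Section 4 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$, $(t)_+=\max\{t,0\}$, $\mathcal X_\tau=\{x\in\mathcal X:c^\top x\le\tau\}$ and $\delta=1-1/K$. The relative entropy between Bernoulli laws is $\mathrm{kl}(a\|b)$. A *$q$-sample* of a set contains each element independently with probability $q$.

## 2 Scaled CVaR Approximation with Bounded Factors

The scaling factors can be eliminated. For $w\ge0$, define
$$
\phi(w):=\min\{w,1\}+\frac{(w-1)_+}{K}=w-\delta(w-1)_+ .
$$
This function is increasing, concave and $1$-Lipschitz, with $\phi(0)=0$ and $\phi(w)\ge w/K$.

**Lemma 1.** *A point $x\in\mathcal X$ lies in $X(\alpha)$ for some $\alpha\in[1,K]^N$ if and only if either $g_i(x)\le0$ for all $i$, or there is $\gamma>0$ such that $w_i:=(1+g_i(x)/\gamma)_+$ satisfies $\sum_i\phi(w_i)\le N\varepsilon$.*

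*Proof.* The choice $\beta=0$ in (2) gives the first alternative. For $\beta=-K\gamma<0$, the constraint reads
$$\sum_i\Big(1+\frac{\alpha_ig_i(x)}{K\gamma}\Big)_+\le N\varepsilon .$$
The $i$th term is smallest at $\alpha_i=1$ if $g_i(x)>0$, and at $\alpha_i=K$ otherwise. Its minimum is $\phi(w_i)$. ∎

In particular, factors in $\{1,K\}$ suffice, so $v_K$ is attained when it is finite.

**Example 1.** Let $k\ge3$ be odd, $N=k+1$, $N\varepsilon=k$, $\mathcal X=[0,1]$ and $c=\tau=0$. Half of the scenarios have $g_i(x)=\eta+(1+\eta)x$, and the others have $g_i(x)=\eta-x$. If $K>(k+1)/(k-1)$ and $\eta>0$ is small, Lemma 1 applies to $x=1$ with $\gamma=1-\eta$. Hence $v_K=0$. On the other hand, for $\beta\le0$,
$$
k\beta+\sum_i(g_i(x)-\beta)_+\ \ge\ \sum_ig_i(x)-\beta\ \ge\ N\eta ,
$$
with equality throughout exactly at $x=\beta=0$. Thus the CVaR approximation is infeasible. ALSO-X# minimizes the left side, and ALSO-X minimizes it with $\beta=0$. Both subproblems return $x=0$, which violates all $k+1$ scenarios. ◇

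We first strengthen the hardness theorem of [10]. We use the following consequence of the PCP theorem and parallel repetition.

**Lemma 2** (Label Cover [1, 22]). *For every $\eta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a bipartite graph on $\mathcal L\cup\mathcal R$, with all vertices of $\mathcal L$ of equal degree, and a map $f_{\ell r}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $\ell r$ if $f_{\ell r}$ sends the label of $\ell$ to the label of $r$. One must distinguish inputs where some labeling satisfies all edges from inputs where every labeling satisfies at most an $\eta$ fraction.*

**Theorem 1** (Fixed range). *Fix a rational $K>1$. It is NP-hard to distinguish $v^*=v_K=0$ from $v^*>0$, even for linear instances with affine $g_i$. Hence it is NP-hard to solve the matching problem, or to compute any number in $[v^*,v_K]$.*

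*Proof.* Put $\theta=2/(K+3)$ and $\zeta=\frac12-\theta>0$. Apply Lemma 2 with $\eta<\delta\zeta^2/2$.

A decision consists of a scalar $x_0\in[0,1]$, which is the cost, and probability vectors $\mu_\ell$ on $\Sigma$ and $\nu_r$ on $\Sigma'$. For each edge, $f_{\ell r}$ must push $\mu_\ell$ forward to $\nu_r$. There is one scenario for each $\ell\in\mathcal L$ and $S\subseteq\Sigma$, with
$$
g_{\ell,S}=\mu_\ell(S)-\theta-x_0 .
$$
Let $N\varepsilon=k=\lceil(1-\delta/4)N\rceil$. By taking disjoint copies of the input, we may assume $N\ge8/\delta$. Then $N-k\ge\delta N/8$.

Suppose a labeling satisfies all edges. Take the corresponding point masses, $x_0=0$ and $\gamma=\theta$. Half of the $w_i$ equal $0$, and the others equal $1/\theta$. Since $\phi(1/\theta)=2-\delta/2$, Lemma 1 gives $v_K=0$.

Conversely, suppose $v^*=0$. Then some decision has $\mu_\ell(S)\le\frac12-\zeta$ for at least a $\delta/8$ fraction of the pairs $(\ell,S)$. For uniform $S$, the variable $\mu_\ell(S)$ has mean $\frac12$ and variance at most $\|\mu_\ell\|_\infty/4$. By Chebyshev's inequality, the average of $\|\mu_\ell\|_\infty$ over $\ell$ is at least $\delta\zeta^2/2$.

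Label each $\ell$ by a heaviest atom of $\mu_\ell$, and each $r$ by a draw from $\nu_r$. The edge $\ell r$ is satisfied with probability at least $\|\mu_\ell\|_\infty$. So some labeling satisfies more than an $\eta$ fraction of the edges. ∎

To measure the dependence on $K$, suppose that an algorithm knows all the data except $\mathcal X$. It may make three kinds of *call*, and may receive any correct answer.

- **Minimization.** It names a lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with convex sublevel sets, and receives a minimizer of $f$ over $\mathcal X$. This includes solving any scaled CVaR approximation.
- **Separation.** It names a point. It either learns that the point is in $\mathcal X$, or receives a halfspace that contains the point and misses $\mathcal X$.
- **Scenario program $\mathrm{SP}(D)$.** It names $D\subsetneq[N]$. It receives either a point $x\in\mathcal X_\tau$ with $g_i(x)\le0$ for all $i\notin D$, or a probability vector $\lambda$ on $[N]\setminus D$ with $\sum_i\lambda_ig_i>0$ on $\mathcal X_\tau$. By the minimax theorem, one of the two exists.

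**Theorem 2** (Lower bound). *Let $k\ge2$ and $N\ge Kk$. Suppose a randomized algorithm solves every instance of the matching problem with these parameters, with probability at least $\frac12$ and at most $T$ calls. Then*

*(i) $16\sqrt k\,(T+1)\ge\exp\big(k(K-1)^3/600\big)$ if $1<K\le2$;*

*(ii) $16\sqrt k\,(T+1)\ge\big(K/(900\ln^2K)\big)^{k-1}$ if $K\ge2$.*

*Proof.* Consider integers $1\le j\le k<n\le N$ and a number $0<\theta<\pi:=j/n$ with $j\,\phi(1/\theta)\le k$. Define
$$
\rho:=\frac{j-\theta(n-k)}k\in(\pi,1],\qquad \Gamma:=(n-k)\,\mathrm{kl}(\theta\|\pi)+k\,\mathrm{kl}(\rho\|\pi).
$$
We show that $16\sqrt k\,(T+1)\ge e^\Gamma$, and then choose the parameters. We may assume $\Gamma\ge1$.

*The instance.* Let $c=0$ and $\tau=0$. Set $g_i(x)=x_i-\theta$ for $i\le n$, and $g_i\equiv-1$ for $i>n$. With $I(x)=\sum_{i\le n}\mathrm{kl}(x_i\|\pi)$, put
$$
\mathcal X_0=\Big\{x\in[0,1]^n:\ \sum_ix_i=j,\ I(x)\le\Gamma-1\Big\},\qquad \mathcal X=\operatorname{conv}(\mathcal X_0\cup\{z\}),
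$$
where $z$ is a uniformly random $0/1$ vector with $j$ ones. Lemma 1, applied to $z$ with $\gamma=\theta$, gives $v_K=0$.

No point of $\mathcal X_0$ satisfies the chance constraint. Indeed, such a point would have $n-k$ coordinates at most $\theta$, and the other $k$ would have average at least $\rho$. Convexity of $\mathrm{kl}(\cdot\|\pi)$ would then give $I(x)\ge\Gamma$.

*One convex set.* We claim that every fixed convex set $S$ disjoint from $\mathcal X_0$ satisfies
$$
\mathbb P\{\mathcal X\cap S\ne\emptyset\}\le\sqrt{8k}\;e^{1-\Gamma}. \tag{3}
$$
Let $Z$ be the set of $z$ for which $\mathcal X$ meets $S$, and assume it is nonempty. Choose one common point for each $z\in Z$. These points span a polytope inside $S$, which a hyperplane strictly separates from $\mathcal X_0$. Every $z\in Z$ lies on the polytope's side. So the average $\bar z$ of $Z$ is outside $\mathcal X_0$, and $I(\bar z)>\Gamma-1$.

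Let $P$ be the product Bernoulli($\pi$) measure. Then $-\ln P(Z)$ is the relative entropy of the uniform law on $Z$ with respect to $P$. This is at least the sum of the relative entropies of the marginals, which is $I(\bar z)$. Dividing $P(Z)\le e^{1-\Gamma}$ by $P\{\sum_iz_i=j\}\ge1/\sqrt{8j}$ [7, Lemma 17.5.1] proves (3).

*The adversary.* Fix a correct answer to every possible call for $\mathcal X_0$. For $\mathcal X$, give that same answer whenever it is correct. It is correct as long as $\mathcal X$ misses one convex set disjoint from $\mathcal X_0$. Depending on the call, this set is $\{f<\min_{\mathcal X_0}f\}$, the returned halfspace, $\{\sum_i\lambda_ig_i\le0\}$, or empty.

Fix the algorithm's random bits, and run it on $\mathcal X_0$ for at most $T$ calls. This yields at most $T$ such sets. If its output violates at most $k$ scenarios, that point is outside $\mathcal X_0$, and we add it as one more set. When $\mathcal X$ misses all these sets, the run on $\mathcal X$ is identical and fails. Averaging over $z$ and the random bits gives $(T+1)\sqrt{8k}\,e^{1-\Gamma}\ge\frac12$, as required.

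*Parameters for (i).* The claim is trivial unless $k(K-1)^3\ge600$. Take
$$j=\lfloor k/2\rfloor,\qquad \theta=1/(K+1),\qquad n=\lfloor j(K+3)/2\rfloor\le Kk .$$
Then $\phi(1/\theta)=2$, and
$$
n-k\ge \frac{j(K-1)}2-2\ge\frac{k(K-1)}5,\qquad \pi-\theta\ge\frac{K-1}{(K+1)(K+3)}\ge\frac{K-1}{15}.
$$
Pinsker's inequality gives $\Gamma\ge2(n-k)(\pi-\theta)^2\ge k(K-1)^3/600$.

*Parameters for (ii).* Put $\eta=1/\ln K$. The claim is trivial unless $\eta^2K>900$, which for $K\ge2$ forces $\eta<1/11$. Take
$$j=\lfloor(1-\eta)k\rfloor,\qquad \theta=1/(\eta K),\qquad n=\lfloor\eta^2Kk\rfloor .$$
Then $j\phi(1/\theta)\le(1-\eta^2)k$ and $\theta n\le\eta k<j$. Moreover, $k\rho\ge(1-2\eta)k-1$ and $\ln(1/\pi)\ge\Lambda:=\ln(\eta^2K/2)$. Since $\eta\Lambda\le1$ and $k\ge2$,
$$
\Gamma\ge k\rho\ln(1/\pi)-k\ln2\ge(k-1)\Lambda-(2+\ln2)k\ge(k-1)(\Lambda-6).
$$
The claim follows because $2e^6<900$. ∎

Two comments on Theorems 1 and 2:

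(i) The output may be any chance-feasible point. The bounds therefore also apply to methods that use larger factors, or no scaling at all.

(ii) A small risk level does not help. Adding scenarios $g_i\equiv-1$ to either construction, with $k$ fixed, makes $\varepsilon$ as small as desired.

## 3 Solution Approaches

Each algorithm first calls $\mathrm{SP}(\emptyset)$ and stops if it receives a point. Otherwise, Lemma 1 provides $x^*\in\mathcal X_\tau$ and $\gamma>0$, both unknown to the algorithm, such that $w_i^*:=(1+g_i(x^*)/\gamma)_+$ satisfies
$$
\sum_i\phi(w_i^*)\le k+\tfrac12 . \tag{4}
$$
Every multiplier vector $\lambda$ returned by a scenario program then satisfies
$$
\lambda^\top w^*\ge1+\frac1\gamma\sum_i\lambda_ig_i(x^*)>1. \tag{5}
$$

### 3.1 A Baseline for Large Ranges

**Proposition 1.** *For every $K>1$, the matching problem can be solved with an expected number of at most $2(k+1)^2K^k$ scenario programs.*

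*Proof.* A run starts from $D=\emptyset$ and repeatedly calls $\mathrm{SP}(D)$. It succeeds if it receives a point. Otherwise it draws $i$ from $\lambda$ and adds it to $D$. It aborts when $|D|=k+1$.

For the analysis, let $b_i=K$ if $w_i^*>1$, and $b_i=1$ otherwise. Consider the modified run that draws from $\lambda_i'\propto b_i\lambda_i$. Since $b_i(\phi(w_i^*)-1)=w_i^*-1$, inequality (5) shows that $\phi(w_i^*)$ has conditional mean at least $1$ at each draw. The drawn indices are distinct, so by (4) the expected number of draws is at most $k+\frac12$. The modified run thus succeeds with probability at least $1/(2k+2)$.

A successful run has at most $k$ draws, and $\lambda_i\ge\lambda_i'/K$. Hence the actual run succeeds with probability at least $K^{-k}/(2k+2)$. Each run makes at most $k+1$ calls, and we repeat until one succeeds. ∎

By Theorem 2(ii), the base $K$ is optimal up to a factor $O(\ln^2K)$ for large $K$. Near $K=1$, however, this exponent is linear in $K-1$, and a different idea is needed.

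### 3.2 An Elimination Approach with Cubic Exponent

We use a standard change of measure.

**Lemma 3.** *Let $P$ be the law of a $q$-sample, where $0<q<1$. Let $Q$ be obtained by changing the inclusion probabilities of at most $s$ elements to $q'$. Then every event $\mathcal E$ satisfies*
$$
P(\mathcal E)\ge Q(\mathcal E)^2\exp\Big(-\frac{s(q-q')^2}{q(1-q)}\Big).
$$

*Proof.* By Cauchy–Schwarz, $Q(\mathcal E)^2\le P(\mathcal E)\,\mathbb E_P[(dQ/dP)^2]$. Each changed element contributes a factor $1+(q-q')^2/(q(1-q))$ to this expectation. ∎

Let $K<2$, and let $\mathcal C\subset\mathbb R_+^N$ be a finite nonempty set of candidates for $w^*$. Consider the following experiment. Draw $w$ uniformly from $\mathcal C$. Then form $U\subseteq[N]$ by including each $i$ independently, with probability $K-1$ if $w_i\le1$ and with probability $\delta=(K-1)/K$ if $w_i>1$. Define
$$
\hat w(U):=\mathbb E[w\mid U],\qquad D_{\mathcal C}(U):=\{i:\hat w_i(U)>1\}.
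$$
The set $U$ reveals little about $w$. The next lemma shows that it reveals enough, however the coordinates of $w$ are correlated.

**Lemma 4.** *In this experiment, $\mathbb E|D_{\mathcal C}(U)|\le\mathbb E\sum_i\phi(w_i)$.*

*Proof.* Fix $i$, and condition on $U\setminus\{i\}$ throughout. Given $w$, this does not affect the probability that $i\in U$. It suffices to show that $\mathbb P\{\hat w_i>1\}\le\mathbb E\phi(w_i)$, so we may assume $\mathbb E\phi(w_i)<1$.

The inclusion probabilities were chosen so that
$$
\mathbb E\big[(w_i-1)\,\mathbb I[i\in U]\big]=(K-1)\,\mathbb E[\phi(w_i)-1]<0 .
$$
Hence $\hat w_i<1$ when $i\in U$. Since $i\in U$ has probability at least $\delta$ for every $w$, Markov's inequality gives
$$
\mathbb P\{\hat w_i>1\}\le\mathbb E\big[\hat w_i\,\mathbb I[i\notin U]\big]=\mathbb E\big[w_i\,\mathbb I[i\notin U]\big]\le\frac{\mathbb Ew_i}K\le\mathbb E\phi(w_i).\qquad∎
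$$

**Algorithm 1** (Candidate elimination)

1. Set $\eta=1/(8k+8)$. Let $\mathcal C$ consist of all $w\in\frac1{8N}\mathbb Z_+^N$ with $\sum_i\phi(w_i)\le k+\frac34$.
2. Draw a $(K-1)$-sample $U$ of $[N]$. If $|D_{\mathcal C}(U)|>k$, repeat this step.
3. Call $\mathrm{SP}(D_{\mathcal C}(U))$. If it returns a point, output that point. If it returns $\lambda$, delete from $\mathcal C$ every $w$ with $\lambda^\top w\le1+\eta$, and go to Step 2.

**Theorem 3** (Number of subproblems). *For $1<K\le\frac32$, Algorithm 1 solves the matching problem with an expected number of $O(k^4N\log N)\,e^{k(K-1)^3}$ scenario programs.*

*Proof.* Round $(1+\eta)w^*$ up to the grid to obtain $\tilde w$. By (4) and the properties of $\phi$,
$$\sum_i\phi(\tilde w_i)\le(1+\eta)\big(k+\tfrac12\big)+\tfrac18\le k+\tfrac34 .$$
So $\tilde w$ belongs to the initial set $\mathcal C_0$, and by (5) it is never deleted. The coordinates of candidates are at most $K(k+1)$, so $\ln|\mathcal C_0|=O(N\log N)$.

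A *round* is one draw of $U$ together with the call that follows it, if any. Fix the current $\mathcal C$ and the answer that each call would receive. Let $\mathcal E$ be the set of pairs $(w,U)$ for which the round with this $U$ stops or deletes $w$.

First let $(w,U)$ follow the experiment above. By Lemma 4 and Markov's inequality, $|D_{\mathcal C}(U)|\le k$ with probability at least $1/(4k+4)$. For such $U$, any returned $\lambda$ vanishes on $D_{\mathcal C}(U)$, so $\mathbb E[\lambda^\top w\mid U]\le1$. Then $w$ is deleted with conditional probability at least $\eta/(1+\eta)$. Thus $\mathcal E$ has probability $\Omega(k^{-2})$.

In the algorithm, $U$ is instead a $q$-sample with $q=K-1$. For a fixed candidate $w$, the two laws of $U$ differ only at coordinates with $w_i>1$, of which there are at most $k$. For $K\le\frac32$,
$$
\frac{(q-\delta)^2}{q(1-q)}=\frac{(K-1)^3}{K^2(2-K)}\le(K-1)^3 .
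$$
Apply Lemma 3 for each $w$, and average using Jensen's inequality. When $w$ is uniform and independent of the $q$-sample $U$, the set $\mathcal E$ has probability at least $p=\Omega(k^{-4})\,e^{-k(K-1)^3}$.

Count $|\mathcal C|$ as zero once the algorithm stops. Each round then multiplies its expectation by at most $1-p$. Since $\tilde w$ survives, the probability of running beyond $t$ rounds is at most $|\mathcal C_0|(1-p)^t$. The expected number of rounds is therefore $O(p^{-1}N\log N)$. ∎

**Corollary 1.** *Let $k\ge2$ and $N\ge Kk$. Up to factors polynomial in $N$, the worst-case number of calls needed to solve the matching problem with probability $\frac12$ is*
$$\big(1+(K-1)^3\big)^{\Theta(k)}.$$

*Proof.* For $K\le\frac32$, combine Theorems 2(i) and 3. For larger $K$, we have $\ln(1+(K-1)^3)=\Theta(\ln K)$, and Proposition 1 gives the upper bound. An instance for range $\frac32$ is also an instance for range $K$. So Theorem 2(i) gives the lower bound while $K$ is below a large constant, and Theorem 2(ii) gives it beyond that constant. ∎

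When $N$ is polynomial in $k$, polynomially many calls thus suffice exactly when $K-1=O\big((\log k/k)^{1/3}\big)$.

### 3.3 A Time-Efficient Approach

Algorithm 1 makes few calls, but it stores exponentially many candidates. We now remove this cost by combining primal solutions.

**Theorem 4** (Running time). *For $1<K\le2$, a randomized algorithm solves the matching problem in an expected number of*
$$
\mathrm{poly}(k)\cdot\exp\Big(O\Big(k(K-1)^3\ln\frac e{K-1}\Big)\Big)
$$
*steps. Each step solves one convex program or forms one convex combination of $\mathrm{poly}(k)$ points. For linear instances and $K=1+O(k^{-1/3})$, the expected running time is polynomial.*

The algorithm works over
$$
W:=\big\{w\in\mathbb R_+^N:\ \exists\,x\in\mathcal X_\tau,\ t\ge0\ \text{ with }\ t\,g_i(x)\le w_i-1\ \text{ for all } i\big\},
$$
which contains $w^*$. The constraints are convex in the variables $(tx,t,w)$, and they are linear for linear instances. Because $\mathrm{SP}(\emptyset)$ returned no point, $t$ is bounded when $w$ is bounded. Hence $W$ is closed and convex.

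Call $w\in W$ *good* if at most $k$ of its coordinates are at least $1$. The associated $x$ has $g_i(x)<0$ wherever $w_i<1$, so a good point solves the matching problem.

The next lemma is used to push many coordinates below $1$ at once.

**Lemma 5.** *Let $y_1,\dots,y_r\in\mathbb R$, with $a=\sum_l(-y_l)_+>0$ and $b=\sum_l(y_l)_+$. Let $\omega_1,\dots,\omega_r$ be independent, with $\mathbb P\{\omega_l=2^j\}=2^{-j}$ for $j\ge1$. If $L$ is an integer with $2^L\ge4r$, then*
$$
\mathbb P\Big\{\sum_l\omega_ly_l<0\Big\}\ge\frac a{2(a+4Lb)} .
$$

*Proof.* The case $b=0$ is trivial, so let $s=4Lb>0$. Some weight exceeds $2^L$ with probability at most $\frac14$, and $\mathbb E[\omega_l\,\mathbb I[\omega_l\le2^L]]=L$. By Markov's inequality, $\sum_l\omega_l(y_l)_+\le s$ with probability at least $\frac12$.

Next, $\mathbb P\{\omega_l>u\}\ge\min\{1,1/u\}$ for $u>0$. So some $l$ has $\omega_l(-y_l)_+>s$ with probability at least $1-e^{-a/s}\ge a/(a+s)$. The two events involve disjoint sets of weights, so they are independent. Together they make the sum negative. ∎

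For a parameter $\Delta\ge1$, define
$$
W_\Delta=\Big\{w\in W:\sum_iw_i\le k+1+\Delta\Big\},\quad H=\frac\Delta{6\delta},\quad L=\Big\lceil\log_2\frac4{\delta^2}\Big\rceil,\quad q=3200\,\delta L .
$$

**Algorithm 2** (Sample and combine). All minimizations are over $W_\Delta$. Stop as soon as any computed point is good.

1. Find a minimizer $\bar w$ of $\sum_i(w_i-\frac12)_+$. Set $A=\{i:\bar w_i\ge\frac12\}$, and $a_i=0$ for $i\in A$.
2. While $\sum_{i\in A}\min\{a_i,2\}<H$:
   - (a) Set $B=\{i\in A:a_i\ge1\}$, and minimize $\sum_{i\in B}w_i$.
   - (b) Draw a $q$-sample $U$ of $A\setminus B$, and minimize $\sum_{i\in U}w_i$. Repeat until the minimizer $w$ has $\sum_{i\in U}(1-w_i)\ge q\Delta$.
   - (c) Store this $w$, and add $(1-w_i)_+$ to each $a_i$.
3. Let $w^1,\dots,w^r$ be the stored points. Draw weights as in Lemma 5, and form $\sum_l\omega_lw^l/\sum_l\omega_l$. Repeat until this point is good.

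*Proof of Theorem 4.* Choose an absolute constant $\delta_0\le1/36$ such that $q\le\frac12$ whenever $\delta\le\delta_0$. For $\delta>\delta_0$, Proposition 1 already gives the claim. Assume $\delta\le\delta_0$.

*Choice of $\Delta$.* Let $V=\sum_i(w_i^*-1)_+$. By (4), $V\le3k$ and $\sum_iw_i^*\le k+\frac12+\delta V$. We first minimize $\sum_iw_i$ over $W$. If $\delta V<\frac12$, the minimizer is good.

Otherwise $\delta\ge1/(6k)$, and some power of two $\Delta\in[1,6\delta k]$ satisfies
$$\delta V\le\Delta\le2\delta V .$$
We interleave the runs of Algorithm 2 for all powers of two in this interval, and analyze the run with this $\Delta$. In it, $w^*\in W_\Delta$. We may assume that no point computed in Steps 1 and 2 is good.

*Step 1.* Since $\bar w$ has $k+1$ coordinates at least $1$,
$$k+1\le|A|\le k+1+2\Delta\le3k .$$
By optimality, the objective has a subgradient $s$ at $\bar w$ with $s^\top w\ge s^\top\bar w$ on $W_\Delta$. This vector lies in $[0,1]^N$, vanishes outside $A$, and equals $1$ where $\bar w_i>\frac12$. Hence $\sum_{i\in A}w_i\ge k+1$ on $W_\Delta$. Every $w\in W_\Delta$ therefore satisfies
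$$
\sum_{i\notin A}w_i\le\Delta,\qquad\sum_{i\in A}(w_i-1)\le\Delta. \tag{6}
$$
If $w\in W_\Delta$ is not good, at least $k+1-\Delta$ of its coordinates in $A$ are at least $1$. Together with (6), this gives
$$
|\{i\in A:w_i<1\}|\le3\Delta,\qquad\sum_{i\in A}(1-w_i)_+\le3\Delta,\qquad\sum_{i\in A}(w_i-1)_+\le4\Delta. \tag{7}
$$
In contrast, applying both parts of (6) to $w^*$ gives
$$
\sum_{i\in A}(1-w_i^*)_+\ge V-2\Delta\ge\frac\Delta{2\delta}-2\Delta\ge2H. \tag{8}
$$

*Step 2.* In each pass, $|B|<H$. So (8) gives $\sum_{i\in A\setminus B}(1-w_i^*)_+\ge H$. The minimizer in (a) obeys (7), so $\sum_{i\in B}(w_i^*-1)\ge-3\Delta$. By (6), it follows that $\sum_{i\in A\setminus B}(1-w_i^*)\ge-4\Delta$.

Let $Q$ be the law of $U$ when the inclusion probability is raised to $q(1+36\delta)$ at the coordinates with $w_i^*<1$. Then
$$
\mathbb E_Q\sum_{i\in U}(1-w_i^*)\ge-4q\Delta+36\delta qH=2q\Delta .
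$$
The sum never exceeds $3k$. It is therefore at least $q\Delta$ with $Q$-probability at least $q\Delta/(3k)\ge1/(18k^2)$. Whenever this happens, the minimizer in (b) passes its test. By Lemma 3, each actual trial passes with probability at least
$$
(18k^2)^{-2}\exp\big(-6kq(36\delta)^2\big)=\Omega(k^{-4})\exp\big(-O(k\delta^3L)\big). \tag{9}
$$
Each pass raises $\sum_i\min\{a_i,2\}$ by at least $q\Delta$, because $a_i<1$ outside $B$ and each increment is at most $1$. So the number of passes satisfies
$$
r\le\Big\lceil\frac H{q\Delta}\Big\rceil\le\frac{2H}{q\Delta}=\frac1{3q\delta}\le\frac1{\delta^2}\le36k^2. \tag{10}
$$

*Step 3.* Let $\tilde a_i=\min\{a_i,2\}$ and $b_i=\sum_l(w_i^l-1)_+$. Then $\sum_{i\in A}\tilde a_i\ge H$. By (7) and (10), we also have $\sum_{i\in A}b_i\le4r\Delta\le8H/q$ and $2^L\ge4r$.

Let $M$ be the number of coordinates in $A$ at which the random combination is below $1$. Apply Lemma 5 to $y_l=w_i^l-1$ for each $i$ with $a_i>0$. Using $\tilde a_i\le2$ and then Cauchy–Schwarz, we obtain
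$$
\mathbb EM\ \ge\ \frac14\sum_{i:\,a_i>0}\frac{\tilde a_i^2}{\tilde a_i+4Lb_i}\ \ge\ \frac{H^2}{4(H+32LH/q)}\ \ge\ \frac{qH}{132L}\ \ge\ 4\Delta .
$$
Since $M\le3k$, we have $M>3\Delta$ with probability at least $1/(3k)$. The combination lies in $W_\Delta$, so by (7) it is then good.

Combining this with (9) and (10) proves the bound on the number of steps. For linear instances, every convex program above is a linear program of polynomial size, and the weights have geometrically distributed bit lengths. Finally, $k\delta^3L=O(\log(k+1))$ when $K-1=O(k^{-1/3})$. ∎

Three comments on Theorem 4:

(i) The number of steps depends on neither $N$ nor $n$.

(ii) After $t$ and $w$ are minimized out, each convex program in Algorithm 2 is a minimization call in the sense of Section 2. By Theorem 2, no algorithm using polynomially many such calls can replace $k^{-1/3}$ by $k^{-a}$ with $a<\frac13$.

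(iii) The constants are large and have not been optimized. The theorem locates a complexity threshold, and we make no claim about practical speed.

## 4 Conclusion

Matching the best scenario-wise scaling with factors in $[1,K]$ takes $(1+(K-1)^3)^{\Theta(k)}$ convex subproblems, up to polynomial factors. For linear instances, a range of $1+O(k^{-1/3})$ can be matched in expected polynomial time, while every fixed range is NP-hard to match. It remains open whether the logarithm in the exponent of Theorem 4 can be removed, and what the exact constant in the cubic exponent is.
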